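# A Short Proof of the Chen–Simchi-Levi Theorems on Inventory Control and Pricing with Fixed Ordering Cost: The Finite Horizon Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite horizon inventory and pricing model of Chen and Simchi-Levi. It has a fixed ordering cost $k$, backlogging, independent demands, convex inventory costs, and expected revenue that is concave in expected demand. Under growth and moment conditions, they proved that additive demand gives $k$-concave profit-to-go functions and an optimal $(s,S,p)$ policy. For multiplicative plus additive demand, they proved symmetric $k$-concavity and showed that orders go up to $S$, are placed below $s$, and are not needed from $(s+S)/2$ on. We give a short, self-contained proof of both theorems. One inequality, which compares the profit-to-go with its value when the current fixed cost is waived, replaces the two separate case analyses of the ordering decision. The proof needs no monotone selection of optimal decisions.

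## 1 Introduction

A fixed ordering cost makes the value functions of an inventory model non-concave. Since Scarf [10], the usual remedy has been to find a weaker property that survives dynamic programming. Its survival is usually checked by taking two inventory levels and going through the possible ordering decisions at these levels and between them.

We are concerned with the finite horizon, periodic review model in which the firm also sets a price in every period. Federgruen and Heching [4] treated it without a fixed cost. With a fixed cost $k$, Thomas [13] conjectured the optimality of an $(s,S,p)$ policy, which orders by an $(s,S)$ rule and prices according to the resulting stock.

Chen and Simchi-Levi [2] settled the question under the concavity, growth and moment assumptions recalled in Section 2. For additive demand, the profit-to-go is $k$-concave and the conjecture holds (their Theorem 3.1). For general demand the conjecture can fail, but the profit-to-go is *symmetric $k$-concave*, and the ordering rule can depart from $(s,S)$ only between $s$ and $(s+S)/2$ (their Theorem 4.1).

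The two theorems have separate proofs in [2], and the textbook [12] follows the same plan. The first proof selects optimal prices so that expected ending inventory is monotone in the starting stock, and then invokes the classical case analysis for $k$-convexity (see Bertsekas [1]). Chen, Zhang and Zhou [3] obtain this selection quickly from the theory of supermodular optimization. The second proof describes the ordering region and then makes four separate estimates.

Later work has mostly widened the setting. Semple [11] studies a generalized concavity through its preservation under linear interpolation and certain linear extensions. Hu, Lu and Song [6] and Federgruen, Liu and Lu [5] introduce further variants for nonlinear costs and for capacities. Huh and Janakiraman [7] give a different, constructive approach to $(s,S)$-type policies in stationary systems.

Our proof rests on one observation. Let $V$ be the profit-to-go, net of a linear term, and let $W$ be the same quantity with the current period's fixed cost waived. Then

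$$V((1-\lambda)x_0+\lambda x_1)+k\;\ge\;(1-\lambda)W(x_0)+\lambda W(x_1).$$

The reason is that a firm at the intermediate level may lose $k$ by ordering, or up to $k$ through non-concavity, but never has to lose both. Now $W\ge V$ everywhere, and $W=V+k$ wherever an order is placed. So $V$ falls below its chord by at most $\lambda k$ if the firm orders at $x_0$, and by at most $(1-\lambda)k$ if it orders at $x_1$. This holds whatever is done at the other levels. These two bounds are what $k$-concavity and symmetric $k$-concavity require. A second observation removes the monotone selection: under additive demand, if two optimal inventory paths cross, there is no loss of concavity between their starting points.

Several ingredients are borrowed. The averaging inequality (5) and the reading of thresholds in Lemma 3 come from [2] and [10], and are proved again here. The choice between ordering up to a maximizer and interpolating from it appears in Cases 3 and 4 of the proof of Theorem 4.1 in [2]. Our contribution is to apply this choice to $W$, where it covers every configuration involving an order, in both theorems, and needs no knowledge of the policy. Lemma 4 adapts the exchange of ending inventories used for Lemma 2 of [2].

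Section 2 states the model and proves the inequality. Section 3 treats additive demand and Section 4 general demand. Section 5 contains some remarks, and Appendix A verifies growth and continuity. No result from the papers above is assumed.

## 2 The Model

There are $T$ periods. In period $t$ the firm observes its inventory level $x$, raises it to some $y\ge x$, and picks a price $p\in[\underline p_t,\bar p_t]$. Ordering costs $k\delta(y-x)+c_t(y-x)$, where $k,c_t\ge0$, $\delta(0)=0$, and $\delta(u)=1$ for $u>0$. Shortages are backlogged, and an ending inventory level $z$ costs $h_t(z)$. We put $c_{T+1}=0$. The assumptions are those of [2], and they hold for every $t$.

**Assumption 1** *Demand is $\alpha_tD_t(p)+\beta_t$, where $E\{\alpha_t\}=1$, $E\{\beta_t\}=0$, and the pairs $(\alpha_t,\beta_t)$ are independent over time.*

**Assumption 2** *$D_t$ maps $[\underline p_t,\bar p_t]$ onto an interval $I_t=[\underline d_t,\bar d_t]$ and has a continuous, strictly decreasing inverse. The expected revenue $R_t(d)=dD_t^{-1}(d)$ is concave on $I_t$.*

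We may therefore use the expected demand $d\in I_t$ as the decision in place of the price. Let $G_t(y,d)=E\{h_t(y-\alpha_td-\beta_t)\}$.

**Assumption 3** *$h_t$ is convex, and for each $d\in I_t$,*
$$\lim_{y\to\infty}G_t(y,d)=\lim_{y\to-\infty}[c_ty+G_t(y,d)]=\lim_{y\to\infty}[(c_t-c_{t+1})y+G_t(y,d)]=\infty .$$

**Assumption 4** *There is an integer $\rho$ with $0\le G_t(y,d)=O(|y|^\rho)$ for each $d\in I_t$.*

**Assumption 5** *$E\{|\alpha_td+\beta_t|^\rho\}<\infty$ for each $d\in I_t$.*

The profit-to-go functions are given by $v_{T+1}=0$ and

$$g_t(y,d)=R_t(d)-c_ty-G_t(y,d)+E\{v_{t+1}(y-\alpha_td-\beta_t)\},\tag{1}$$

$$F_t(y)=\max_{d\in I_t}g_t(y,d),\tag{2}$$

$$v_t(x)=c_tx+V_t(x),\qquad V_t(x)=\max_{y\ge x}\,[F_t(y)-k\delta(y-x)].\tag{3}$$

In terms of price, the objective in (2) is $f_t(y,p)=g_t(y,D_t(p))$. The following routine facts are proved in Appendix A.

**Lemma 1** *The functions $f_t$, $g_t$, $F_t$ and $v_t$ are continuous, and $v_t(x)=O(|x|^\rho)$. As $|y|\to\infty$, we have $f_t(y,p)=O(|y|^\rho)$ and $f_t(y,p)\to-\infty$, both uniformly in $p$. In particular, $F_t(y)\to-\infty$ and the maxima in (2) and (3) are attained.*

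For numbers $x_0,x_1$ and $\lambda\in[0,1]$, write $x_\lambda=(1-\lambda)x_0+\lambda x_1$, and similarly for other letters. The *gap* of a function $f$ is the amount by which it falls below its chord:

$$\Delta_\lambda f(x_0,x_1)=(1-\lambda)f(x_0)+\lambda f(x_1)-f(x_\lambda).\tag{4}$$

Linear terms do not affect gaps, so $v_t$ and $V_t$ have the same gaps. The two notions of concavity in [2] read as follows.

**Definition 2.1** *A function $f$ is $k$-concave if $\Delta_\lambda f(x_0,x_1)\le\lambda k$ for all $x_0\le x_1$ and $\lambda\in[0,1]$. It is sym-$k$-concave if $\Delta_\lambda f(x_0,x_1)\le\max\{\lambda,1-\lambda\}k$ for all $x_0,x_1$ and $\lambda\in[0,1]$.*

Since $\Delta_\lambda f(x_0,x_1)=\Delta_{1-\lambda}f(x_1,x_0)$, the first property implies the second. The second implies that every gap is at most $k$.

We begin with the pricing decision. Let $d_i$ be optimal in (2) at $y_i$, for $i=0,1$, and let $X_i=y_i-\alpha_td_i-\beta_t$. We have $F_t(y_\lambda)\ge g_t(y_\lambda,d_\lambda)$, and every term of (1) except the last is jointly concave in $(y,d)$. Hence

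$$\Delta_\lambda F_t(y_0,y_1)\le E\{\Delta_\lambda v_{t+1}(X_0,X_1)\}.\tag{5}$$

For the ordering decision, fix $t$ and drop it from the notation. Define

$$W(x)=\max_{y\ge x}F(y),\qquad A=\{x: F(x)<W(x)-k\}.$$

The function $W$ is non-increasing, and $V=\max\{F,W-k\}\le W$. On $A$ it is optimal to order, and $W=V+k$. Off $A$ it is optimal not to order, and $V=F$. The next lemma is the main step of the paper.

**Lemma 2** *Suppose that every gap of $F$ is at most $k$. Then, for all $x_0,x_1$ and $\lambda\in[0,1]$,*

$$V(x_\lambda)+k\ge(1-\lambda)W(x_0)+\lambda W(x_1).\tag{6}$$

*Consequently,*

$$\Delta_\lambda V(x_0,x_1)\le\begin{cases}\lambda k,&\text{if }x_0\in A,\\ (1-\lambda)k,&\text{if }x_1\in A,\\ \Delta_\lambda F(x_0,x_1),&\text{if }x_0,x_1\notin A.\end{cases}\tag{7}$$

**Proof.** By symmetry, it is enough to prove (6) for $x_0\le x_1$. Pick $y_i\ge x_i$ with $F(y_i)=W(x_i)$, so that $F(y_0)\ge F(y_1)$. If $x_\lambda\le y_0$, then $V(x_\lambda)+k\ge F(y_0)$, which gives (6). Otherwise $y_0<x_\lambda\le y_\lambda$, so $x_\lambda=y_\mu$ for some $\mu\in(0,\lambda]$, and

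$$V(x_\lambda)+k\ge F(y_\mu)+k\ge(1-\mu)F(y_0)+\mu F(y_1)\ge(1-\lambda)F(y_0)+\lambda F(y_1).$$

This proves (6). The first two bounds in (7) follow on substituting $W=V+k$ at the endpoint in $A$ and $W\ge V$ at the other. The third holds because $V\ge F$, with equality off $A$. ∎

Let $S$ be a maximizer of $F$, and let $s$ be the smallest $y$ with $F(y)\ge F(S)-k$. By Lemma 1 these exist, $s\le S$, and $F(s)=F(S)-k$.

**Lemma 3** *If $F$ is sym-$k$-concave, then $(-\infty,s)\subseteq A\subseteq(-\infty,(s+S)/2)$, and ordering up to $S$ is optimal at every point of $A$. If $F$ is $k$-concave, then moreover $A=(-\infty,s)$.*

**Proof.** If $S\le x\le y$, the chord from $S$ to $y$ gives $F(x)\ge F(y)-k$. So $A$ contains no $x\ge S$. For $x\le S$ we have $W(x)=F(S)$. Hence orders can go up to $S$, and $(-\infty,s)\subseteq A$. Finally, at $x=(1-\lambda)s+\lambda S$,

$$F(x)=F(S)-k+[\lambda k-\Delta_\lambda F(s,S)].$$

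The bracket is non-negative for $\lambda\ge1/2$, and for every $\lambda\in[0,1]$ if $F$ is $k$-concave. For these $\lambda$, $x\notin A$. ∎

## 3 Additive Demand Functions

In this section $\alpha_t=1$. The $k$-concavity of $v_{t+1}$ bounds the right side of (5) by $\lambda k$ as long as $X_0\le X_1$. When the two paths cross, a better bound holds.

**Lemma 4** *Let $\alpha_t=1$ and $y_0\le y_1$. Let $d_i$ be optimal at $y_i$, and put $z_i=y_i-d_i$. If $z_0>z_1$, then $\Delta_\lambda F_t(y_0,y_1)\le0$ for all $\lambda\in[0,1]$.*

**Proof.** Here $g_t(y,d)=R_t(d)-c_ty+w(y-d)$, where $w(z)=E\{v_{t+1}(z-\beta_t)-h_t(z-\beta_t)\}$. Starting from $y_\lambda$, the firm reaches $z_i$ by choosing expected demand $e_i=y_\lambda-z_i$. Both choices are feasible, because $d_0\le e_0<e_1\le d_1$. Since $e_\lambda=d_\lambda$ and $R_t$ lies above its chord on $[d_0,d_1]$,

$$(1-\lambda)R_t(e_0)+\lambda R_t(e_1)\ge(1-\lambda)R_t(d_0)+\lambda R_t(d_1).$$

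Add $(1-\lambda)w(z_0)+\lambda w(z_1)-c_ty_\lambda$ to both sides. The right side becomes $(1-\lambda)F_t(y_0)+\lambda F_t(y_1)$. The left side becomes $(1-\lambda)g_t(y_\lambda,e_0)+\lambda g_t(y_\lambda,e_1)$, which is at most $F_t(y_\lambda)$. ∎

**Theorem 3.1** (Chen and Simchi-Levi) *Let Assumptions 1–5 hold, with $\alpha_t=1$ in all periods. Then for $t=1,\dots,T$:*

*(a) $f_t(y,p)=O(|y|^\rho)$ and $v_t(x)=O(|x|^\rho)$.*

*(b) $f_t$ is continuous, $f_t(y,p)\to-\infty$ as $|y|\to\infty$ for every $p$, and $f_t(y,\cdot)$ has a maximizer $p_t(y)$ for every $y$.*

*(c) The functions $F_t(y)=f_t(y,p_t(y))$ and $v_t$ are $k$-concave.*

*(d) There are $s_t\le S_t$ for which the following policy is optimal. At a level $x<s_t$, order $S_t-x$ and charge $p_t(S_t)$. At a level $x\ge s_t$, order nothing and charge $p_t(x)$.*

**Proof.** Parts (a) and (b) are contained in Lemma 1. For the rest we use backward induction, starting from $v_{T+1}=0$. Suppose that $v_{t+1}$ is $k$-concave, and take $y_0\le y_1$. If $z_0\le z_1$, then $X_0\le X_1$, and (5) gives $\Delta_\lambda F_t(y_0,y_1)\le\lambda k$. Otherwise Lemma 4 applies. Thus $F_t$ is $k$-concave, and Lemma 3 gives $A_t=(-\infty,s_t)$ and part (d).

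Now let $x_0\le x_1$. Either $x_0\in A_t$ or neither point is in $A_t$. So (7) gives $\Delta_\lambda v_t(x_0,x_1)\le\lambda k$. ∎

**Remark 1** *Strict concavity of $R_t$ (Assumption 6 of [2]) was not used. The proof therefore also covers the extension stated in Remark 1 of [2].*

## 4 General Demand Functions

When $\alpha_t$ is random, the order of $X_0$ and $X_1$ may depend on the outcome. Examples in [2] show that $k$-concavity and the optimality of $(s,S,p)$ policies can then both fail. Sym-$k$-concavity does not refer to the order of the endpoints, so Section 2 already contains everything we need.

**Theorem 4.1** (Chen and Simchi-Levi) *Let Assumptions 1–5 hold. Then for $t=1,\dots,T$, statements (a) and (b) of Theorem 3.1 hold, and:*

*(c) The functions $F_t(y)=f_t(y,p_t(y))$ and $v_t$ are sym-$k$-concave.*

*(d) There are $s_t\le S_t$ and a set $A_t$, with*
$$(-\infty,s_t)\subseteq A_t\subseteq(-\infty,(s_t+S_t)/2),$$
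*for which the following policy is optimal. At a level $x\in A_t$, order $S_t-x$ and charge $p_t(S_t)$. At any other level, order nothing and charge $p_t(x)$.*

**Proof.** Parts (a) and (b) are contained in Lemma 1. Suppose that $v_{t+1}$ is sym-$k$-concave, as $v_{T+1}=0$ is. By (5), so is $F_t$. Each bound in (7) is then at most $\max\{\lambda,1-\lambda\}k$, so $v_t$ is sym-$k$-concave too. This proves (c) by induction, and Lemma 3 gives (d). ∎

The bounds (7) also explain the difference between the two theorems. For $x_0\le x_1$, the term $(1-\lambda)k$ is needed only when the firm orders at the higher level but not at the lower one. Additive demand rules this out, and general demand does not.

## 5 Extensions and Concluding Remarks

We close with two comments on Lemma 2.

- **Non-increasing fixed costs.** The proofs apply to fixed costs $k_1\ge\dots\ge k_T\ge0$, an extension noted in [2]. A gap bound with $k_{t+1}$ implies the same bound with $k_t$, so one uses $k=k_t$ in period $t$.

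- **A geometric reading.** Let $\phi$ be the least concave majorant of $W$. On the real line, $\phi(x)$ is the supremum of the chords of $W$ over $x$. Thus (6) gives $\phi-k\le V\le\phi$, and hence $V=\max\{F,\phi-k\}$. The graph of $V$ lies in a concave band of height $k$ and runs along its lower edge on $A$. Bands of this kind go back to Hyers and Ulam [8], and Lu, Song and Yang [9] use closeness to a convex function to analyze inventory heuristics. Here the contact with the lower edge is what yields exact structural results.

The proof of (6) uses the freedom to order up to any higher level, so it does not cover limits on the order size. We have not considered the infinite horizon problem.

## 6 Appendix A

**Proof of Lemma 1.** Assumptions 3 and 4 force $\rho\ge1$. Below, $C$ denotes constants that do not depend on $x$, $y$, $d$ or the random outcome. We use backward induction, with the hypothesis that $V_{t+1}$ is continuous, is bounded above, and satisfies $|V_{t+1}(x)|\le C(1+|x|^\rho)$. This holds for $V_{T+1}=0$.

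*Growth and continuity of $g_t$.* For a fixed $d$, Jensen's inequality gives $h_t(y-d)\le G_t(y,d)$. The convex function $h_t$ is also continuous and has an affine minorant. Hence $|h_t(x)|\le C(1+|x|^\rho)$. Put

$$Z=\max\{|\alpha_t\underline d_t+\beta_t|,\ |\alpha_t\bar d_t+\beta_t|\}.$$

Then $|\alpha_td+\beta_t|\le Z$ for all $d\in I_t$, and $E\{Z^\rho\}<\infty$. So the values of $h_t$ and $v_{t+1}$ at $y-\alpha_td-\beta_t$ are at most $C(1+|y|^\rho+Z^\rho)$ in absolute value. It follows that $|g_t(y,d)|\le C(1+|y|^\rho)$ and, by dominated convergence, that $g_t$ is continuous.

*The limit of $g_t$.* The function $Q(y,d)=(c_t-c_{t+1})y+G_t(y,d)$ is jointly convex. For each $d$ it tends to $\infty$ as $|y|\to\infty$, by Assumption 3 and $c_{t+1}\ge0$. If $m$ is the midpoint of $I_t$, convexity gives

$$Q(y,d)\ge2Q(y/2,m)-Q(0,2m-d)\ge2Q(y/2,m)-C.$$

Therefore

$$g_t(y,d)=R_t(d)-c_{t+1}d-Q(y,d)+E\{V_{t+1}(y-\alpha_td-\beta_t)\}\le C-2Q(y/2,m),$$

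so $g_t(y,d)\to-\infty$ uniformly in $d$. The claims about $f_t$ follow, because $D_t$ is continuous.

*The induction step.* Since $I_t$ is compact, the maximum in (2) is attained and $F_t$ is continuous. It inherits the growth bound and the limit of $g_t$. Hence the maximum defining $W_t$ is attained. The function $W_t$ is continuous, because $|W_t(x)-W_t(x')|$ is at most the oscillation of $F_t$ between $x$ and $x'$. So the maximum in (3) is attained and $V_t=\max\{F_t,W_t-k\}$ is continuous. Finally, $F_t\le V_t\le\max F_t$ gives the upper bound and the growth bound for $V_t$, and with them the claims about $v_t$. ∎
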